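# Beyond Dull and Solitaire Games: a classification of the unfolding-closed classes of parity games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dull games and nested solitaire games have fast dedicated solvers, and Gazda and Willemse proved that Zielonka's algorithm, interleaved with SCC decomposition, solves both in polynomial time. We determine how far these facts extend among the classes of parity games that are closed under unfolding. The answer depends on one number, the *contest depth*, which counts alternations of parity among the strongly connected subgames in which both players have a choice. The interleaved algorithm is polynomial on such a class if and only if the contest depth of the class is bounded. Games of contest depth at most one strictly include the dull and the nested solitaire games. We solve them deterministically in time $d\cdot m^{1+o(1)}$, for $m$ edges and $d$ priorities. Every unfolding-closed class that contains any other game is at least as hard as Büchi games. Hence, unless Büchi games can be solved in time $m^{1+o(1)}$, we obtain the largest unfolding-closed class solvable in time $d\cdot m^{1+o(1)}$.

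## 1 Introduction

Parity games are played by two players on a finite graph whose vertices carry priorities. The highest priority that a play visits infinitely often decides its winner. Many verification problems, in particular model checking for the modal $\mu$-calculus, amount to solving such a game. Polynomial algorithms for all parity games have recently been reported, but their exponents are large [20]. It therefore still matters which games can be solved in roughly linear time, and on which games the solvers used in practice are efficient.

Two easy classes have long been known [4]. *Dull* games come from the alternation-free $\mu$-calculus and can be solved in linear time [10]. *Nested solitaire* games come from the fragment $L_2$ [11] and can be solved in time $O(m\log d)$ [17, 14], where $m$ counts edges and $d$ counts priorities. The reasons for their tractability look unrelated: one class restricts the priorities, and the other restricts the players.

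Gazda and Willemse [14] asked whether Zielonka's recursive algorithm [19] profits from the structure of such classes. They showed that the plain algorithm is exponential on both. They also showed that it becomes polynomial on both if every recursive call decomposes its game into strongly connected components (SCCs), as in [13]. We call this version the *optimised algorithm*. It remains exponential in general [12, 14, 1].

We ask two questions. On which classes is the optimised algorithm polynomial? Which classes have a solver that is nearly as fast as the dedicated ones? We consider all classes that are *closed under unfolding*. Informally, these are closed under copying vertices and dropping edges, as long as no new choices are created. Weak, dull, solitaire and nested solitaire games all form such classes. Classes defined by planarity or bounded width do not.

Both questions are governed by the *contest depth* $c$. This is the length of a longest nested chain of strongly connected subgames that alternate in parity and in each of which both players have a choice. For games with $n$ vertices, we prove the following.

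- In Section 4, we show that every unfolding-closed class of contest depth at least $c$ encodes all games with $c$ priorities, with linear overhead.
- In Section 5, we show that the optimised algorithm is polynomial on an unfolding-closed class exactly when the class has finite contest depth. It always runs in time $O((4dn)^c\,nm)$, and it needs time $\Omega(n^c)$ on every such class of depth $c\ge2$.
- In Section 6, we solve every game deterministically in time $d\cdot\big(m(n+1)^{\lfloor c/2\rfloor}\big)^{1+o(1)}$. For $c\le1$ this is $d\cdot m^{1+o(1)}$.

The first and third results give a dichotomy. An unfolding-closed class either consists of games of depth at most one, or it is at least as hard as Büchi games. For the latter, the best bounds we know of are essentially quadratic, even on sparse graphs [8].

Depth one allows both players to make choices within a single SCC in which priorities alternate arbitrarily often. For example, it covers alternation-free fixpoints taken over CTL$^*$ formulas, for which we obtain model checking in almost linear time for each fixed formula.

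Several of our tools have predecessors. Alternating chains of strongly connected sets go back to Wagner [18]. They underlie the Rabin index of a game [15] and the alternating cycle decomposition [6]; contest depth differs in discarding the sets in which at most one player has a choice. Chatterjee et al. [7] combined attractors with decremental SCC maintenance [3] to solve Markov decision processes. We use their idea for one kind of solitaire subgame, and we use incremental maintenance for the other kind. The dynamic algorithms come from [5, 9], and the counters of Section 6.2 come from [16, 2].

**Outline.** Section 2 introduces parity games, unfoldings and contest depth, and Section 3 recalls the optimised algorithm. The three results are proved in Sections 4, 5 and 6. Section 7 lists what remains open.

## 2 Parity Games

A *parity game* $G=(V,E,\mathcal P,(V_\Diamond,V_\square))$ consists of a finite directed graph in which every vertex has a successor, a priority function $\mathcal P:V\to\mathbb N$, and a partition of $V$ between the players even ($\Diamond$) and odd ($\square$). We write $n=|V|$ and $m=|E|\ge n$, and $d$ for the number of distinct priorities. The opponent of player $p$ is $\bar p$.

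The owner of the current vertex chooses the next one. Player $\Diamond$ wins a play if the highest priority occurring infinitely often is even, and $\square$ wins otherwise. From each vertex, exactly one player has a winning strategy, and this strategy can be chosen positional [19]. To *solve* a game is to find the winner of every vertex.

We write $G\cap X$ for the restriction of $G$ to $X\subseteq V$. The *attractor* $\mathit{Attr}_p(U)$ is the set of vertices from which $p$ can force a visit to $U$. An SCC is *final* if no edge leaves it. Paths may repeat vertices, whereas cycles are simple.

**Definition 1.** A set $S\subseteq V$ is *strong* if $G\cap S$ is strongly connected and has an edge. Its *top* is its highest priority. Its *parity* is $\Diamond$ if the top is even, and $\square$ otherwise. A player *branches* in $S$ if some vertex of that player in $S$ has two successors in $S$. A strong set is *contested* if both players branch in it.

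Edges that leave $S$ do not count towards branching. We use three immediate facts throughout.

- **(S1)** The vertices that a play visits infinitely often form a strong set, and the parity of this set is the winner of the play.
- **(S2)** The union of two intersecting strong sets is strong. A strong superset of a contested set is contested.
- **(S3)** If a strong set is disjoint from $U$ and can be left only from vertices of $\bar p$, then it is disjoint from $\mathit{Attr}_p(U)$.

**Special games.** In these terms, a game is *dull* if all strong sets within any one SCC have the same parity. It is *nested solitaire* if no SCC is contested. It is *weak* if priorities never increase along an edge.

**Definition 2.** A finite game $G'$ is an *unfolding* of $G$ if there is a map from the vertices of $G'$ to those of $G$ that preserves owners, priorities and edges, and that is injective on the successors of each vertex. A class of games is *closed* if it contains all unfoldings of its members.

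Subgames, disjoint copies and products with deterministic monitors are examples of unfoldings. The map sends each strong set onto a strong set with the same top, and a player who branches in the former branches in the latter. The three special classes are therefore closed.

**Definition 3.** The *contest depth* $\mathrm{cd}(G)$, or *depth* for short, is the largest $c$ for which there are contested sets
$$S_1\subset S_2\subset\dots\subset S_c$$
such that consecutive sets have opposite parity. For a strong set $S$ we put $\mathrm{cd}(S)=\mathrm{cd}(G\cap S)$. The depth of a class is the supremum of the depths of its members.

The tops in such a chain increase strictly, so $\mathrm{cd}(G)\le d$. An unfolding of $G$ has depth at most $\mathrm{cd}(G)$, so the games of depth at most $c$ form a closed class.

**Lemma 1.** Let $S'\subseteq S$ be strong sets. Then $\mathrm{cd}(S')\le\mathrm{cd}(S)$. The inequality is strict if $S$ is contested and the two sets have opposite parity.

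*Proof.* The first claim is clear, and so is the second when $\mathrm{cd}(S')=0$. Otherwise $S'$ is contested. The last set of a longest chain in $S'$ has the parity of $S'$, since otherwise $S'$ could be appended to the chain. Hence $S$ can be appended. ∎

By (S2), the games of depth zero are exactly the nested solitaire games. A game has depth at most one exactly when, within each SCC, all *contested* sets have the same parity. In particular, dull games have depth at most one.

The class is larger than any SCC-by-SCC combination of dull and solitaire games. Take a $\Diamond$-vertex $a$ and a $\square$-vertex $b$, both of priority 1, and a vertex $t$ of priority 2. Let the edges be $a\to a$, $a\to b$, $b\to a$, $b\to t$ and $t\to a$. This game is strongly connected and is neither dull nor solitaire. Its only contested set is $\{a,b,t\}$, so its depth is one.

## 3 Zielonka's Recursive Algorithm

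We study Algorithm 2 of [14], with attractors taken in what remains of the game. Final SCCs may be chosen in any order.

> **Algorithm 1:** Zielonka_SCC$(G)$
>
> While $G$ is not empty, compute its SCCs, choose a final SCC $C$, and *process* it:
>
> 1. Let $p$ be the parity of $C$. Let $A$ be the $p$-attractor, in $G\cap C$, of the vertices of top priority.
> 2. *First call.* Solve $G\cap(C\setminus A)$ recursively. Let $W'$ be the set won there by $\bar p$.
> 3. If $W'=\emptyset$, award $C$ to $p$ and go to step 5.
> 4. *Second call.* Let $B$ be the $\bar p$-attractor of $W'$ in $G\cap C$, and award $B$ to $\bar p$. Solve $G\cap(C\setminus B)$ recursively, and award its vertices to their winners.
> 5. For each player, add the attractor of the vertices awarded to that player to the player's winning region, and remove it from $G$.

The processed components form the *recursion forest*. The children of a node $C$ are the components processed by the loops of its two calls. Children that belong to the same call are disjoint, and children in the first call contain no top vertex of $C$.

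Apart from recursive calls, a node $C$ costs time $O(m)$ and $\Omega(|C|)$. Every final SCC of the argument of a call is processed by that call, because no attractor of another component can meet it.

## 4 Encoding Games in a Closed Class

Fix a game $H$ with a chain $S_1\subset\dots\subset S_c$ as in Definition 3, where $c\ge1$. Let $q_i$ be the top of $S_i$ and let $p_i$ be its parity. We show that the unfoldings of $H$ can imitate any game with priorities $q_1,\dots,q_c$.

Choose a vertex $s\in S_1$. For each player $p$, choose a vertex $b_p\in S_1$ of $p$ with distinct successors $b_p^1,b_p^2\in S_1$. Since the sets $S_i$ are strong, we can also choose:

- a path $\alpha_{i,p}$ in $S_i$ from $s$ to $b_p$ that visits priority $q_i$, for each $i$;
- a non-empty path $\beta_{j,p}$ in $S_1$ from $b_p^j$ to a predecessor of $s$, for $j=1,2$.

Let $K$ be a game of out-degree at most two whose priorities are among $q_1,\dots,q_c$. We build a game $\widehat K$ from fresh copies of these paths. Each occurrence of a vertex on a path gets its own copy, with the same owner and priority.

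- A vertex $v$ of $K$ with owner $p$ and priority $q_i$ becomes a copy of $\alpha_{i,p}$. We call its first vertex $\mathrm{in}(v)$ and its last vertex $\mathrm{out}(v)$.
- The $j$-th edge $v\to w$ out of this vertex becomes a copy of $\beta_{j,p}$. This copy is entered from $\mathrm{out}(v)$ and is followed by $\mathrm{in}(w)$.

**Lemma 2.** The game $\widehat K$ is an unfolding of $H$, and for fixed $H$ its size is linear in that of $K$. Every vertex on the path of $v$ has the same winner as $v$ has in $K$.

*Proof.* Map every copy to its original. Only the vertices $\mathrm{out}(v)$ can have two successors, and these are mapped to the distinct vertices $b_p^1$ and $b_p^2$. So $\widehat K$ is an unfolding, and the size bound is clear.

Since $\mathrm{out}(v)$ has the owner of $v$, the plays and strategies of the two games correspond. The highest priority on the path of $v$ is $\mathcal P(v)$, and the priorities on the path of an edge are at most $q_1$. Corresponding plays thus have the same winner. ∎

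**Theorem 1.** Fix $c\ge1$ and a closed class $\mathcal C$ of depth at least $c$. Solving games with at most $c$ priorities reduces in linear time to solving games in $\mathcal C$ with a bounded number of priorities.

*Proof.* Fix $H\in\mathcal C$ of depth at least $c$. In the given game, merge consecutive priorities of equal parity. If the lowest priority and $q_1$ differ in parity, exchange the players and add one to all priorities. The priorities can now be renamed to an initial segment of $q_1,\dots,q_c$.

Replace each vertex of out-degree greater than two by a binary tree of vertices with the same owner and priority, and apply Lemma 2. The resulting game uses only priorities of $H$. ∎

## 5 Recursively Solving Closed Classes

### 5.1 An Upper Bound

A long sequence of nested components need not be expensive. As long as their parity stays the same, a vertex that is awarded to the opponent is never considered again. This limits the number of second calls.

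Fix a node $C$ of the recursion forest, and let $p$ be its parity. The *core* of $C$ consists of $C$ and all descendants $D$ such that every node on the path from $C$ to $D$ has parity $p$.

**Lemma 3.** At most $dn$ nodes of the core make a second call.

*Proof.* Let $D\neq C$ be a core node with parent $F$, and suppose that $D$ awards $v$ to $\bar p$. Then the call of $F$ that processes $D$ returns $v$ as won by $\bar p$. Since $F$ has parity $p$, it also awards $v$ to $\bar p$. Moreover, if this is the first call of $F$, then $v$ lies in the set $B$ of $F$ and is absent from its second call.

For each core node $D$ that makes a second call, choose a vertex $v(D)$ in its set $W'$. By the previous paragraph, $v(D)$ is awarded to $\bar p$ by $D$ and by all its ancestors in the core.

Suppose that two different nodes $D$ and $D'$ choose the same vertex $v$. If neither is an ancestor of the other, their lowest common ancestor has two children that award $v$ to $\bar p$. These children intersect, so one belongs to the first call and the other to the second. This contradicts the first paragraph.

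So we may assume that $D$ is an ancestor of $D'$. As $v$ lies in the set $B$ of $D$, the node $D'$ lies below the first call of $D$ and has a smaller top. Each vertex is therefore chosen at most $d$ times. ∎

**Proposition 1.** On a game of depth $c$, Algorithm 1 runs in time $O((4dn)^c\,nm)$.

*Proof.* We show by induction on $r$ that the subtree of a node $C$ with $\mathrm{cd}(C)\le r$ has at most $(4dn)^r|C|$ nodes. This suffices, since the roots of the forest are disjoint and every node costs $O(m)$.

The case $r=0$ is the solitaire case of [14]. If a player does not branch in a strong set, then the other player's attractor of any non-empty subset is the whole set. At every node of the subtree, therefore, either $A$ is the whole component or any second call is on the empty game. Choosing a top vertex of each node gives distinct vertices, so there are at most $|C|$ nodes.

Now let $r\ge1$. We may assume that $C$ is contested. Let $T$ be the tree formed by the core of $C$ and all children of core nodes. A node of $T$ outside the core is a leaf of $T$ and has the opposite parity to $C$. By Lemma 1, its contest depth is at most $r-1$.

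Group the nodes of $T$ by the last second call on their path from $C$, with one further group for the nodes whose path has none. By Lemma 3 there are at most $dn+1$ groups. Two nodes in one group are either disjoint, or one descends from the other through first calls only.

Within a group, the core nodes thus have distinct top vertices, and the other nodes are pairwise disjoint. By the induction hypothesis, the subtree of $C$ has at most
$$(dn+1)\big(|C|+(4dn)^{r-1}|C|\big)\le(4dn)^r|C|$$
nodes. ∎

### 5.2 A Lower Bound Inside Every Closed Class

Keep the notation of Section 4, with $c\ge2$, and let $N\ge1$. We define games $K_2,\dots,K_c$. The game $K_i$ has $N$ new *rungs* $\{x_j,y_j,z_j\}$, described in Table 1.

For $i=2$ there are no other vertices, and $e$ denotes $y_N$. For $i>2$, the game also contains $K_{i-1}$. In that case $e$ denotes the vertex $x_1$ among the rungs that were new in $K_{i-1}$, and we add the edge $e\to y_N$. Note that this $e$ belongs to $p_{i-1}=\bar p_i$.

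**Table 1:** The new vertices of $K_i$, for $1\le j\le N$.

| Vertex | Player | Priority | Successors |
|---|---|---|---|
| $x_j$ | $p_i$ | $q_{i-1}$ | $z_j$, and $y_{j-1}$ if $j>1$ |
| $y_j$ | $p_i$ | $q_i$ | $x_j$ |
| $z_j$ | $\bar p_i$ | $q_{i-1}$ | $x_j$ and $e$ |

All out-degrees are at most two. Let $K_i^j$ be $K_i$ without its new rungs $1,\dots,j-1$. Each $K_i^j$ with $1\le j\le N$ is strongly connected.

**Lemma 4.** In the game $K_i$:

1. player $\bar p_i$ wins every vertex;
2. from every vertex, $p_i$ can ensure that the play visits $x_1$ or is won by $p_i$.

*Proof.* We use induction on $i$, ignoring all references to $K_{i-1}$ when $i=2$.

For (1), player $\bar p_i$ always moves from $z_j$ to $x_j$. Inside $K_{i-1}$ she follows the strategy given by (2) until $e$ is reached, and then she moves to $y_N$. A play that stays in $K_{i-1}$ never visits $e$, so she wins it. Any other play stays in the new rungs once it has reached them, and its rung index never increases. It ends in a cycle $x_jz_j$, which she wins.

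For (2), player $p_i$ moves from $x_j$ to $y_{j-1}$ for $j>1$. Inside $K_{i-1}$ he follows a positional winning strategy given by (1). Consider a play that avoids $x_1$. It either stays in $K_{i-1}$ from some point on, or visits vertices $y_j$ infinitely often. In both cases $p_i$ wins. ∎

For a set $X$ of vertices of $K_c$, let $\widehat X$ consist of the paths in $\widehat K_c$ that represent vertices of $X$ or edges with both ends in $X$.

**Lemma 5.** Suppose that Algorithm 1 processes $C=\widehat{K_i^j}$. If $i>2$, its first call processes $\widehat K_{i-1}$. If $j<N$, it makes a second call, and this call processes $\widehat{K_i^{j+1}}$.

*Proof.* Put $p=p_i$. The top of $C$ is $q_i$. It occurs on the path of every new vertex $y_k$ in $K_i^j$, and nowhere else in $C$.

Let $i>2$ and $I=\widehat K_{i-1}$. Only one edge of $C$ leaves $I$, and it starts at the $\bar p$-vertex $\mathrm{out}(e)$. By (S3), $I$ is disjoint from $A$. That edge leads without any further choice through the path of $y_N$, so its target lies in $A$. Hence $I$ is a final SCC of $C\setminus A$ and is processed by the first call. By Lemmas 2 and 4, player $p$ wins all of $I$ in that call.

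Now let $i\ge2$ and $j<N$. Put $D=\widehat{\{x_j,z_j\}}$ and $C'=\widehat{K_i^{j+1}}$. Within $C$, the cycle $D$ can be left only from the $\bar p$-vertex $\mathrm{out}(z_j)$. So $D$ is disjoint from $A$, and $\bar p$ wins by staying in it. Thus $D\subseteq W'$, and a second call is made.

We next show that $W'\cap C'=\emptyset$. For every $k>j$ we have $\mathrm{out}(x_k)\in A$, since $p$ can move from there towards $y_{k-1}$. The only edge of $C$ leaving $C'$ starts at $\mathrm{out}(x_{j+1})$, so a play in $C\setminus A$ that starts in $C'$ stays in $C'$. Every cycle of $C'$ that avoids all these vertices $\mathrm{out}(x_k)$ lies in $I$; for $i=2$ there is no such cycle. So for $i>2$ every such play enters $I$, where $p$ wins, and for $i=2$ there is no such play.

As $\mathrm{out}(x_{j+1})$ belongs to $p$, fact (S3) gives $B\cap C'=\emptyset$. The edge leaving $C'$ leads without any further choice through the path of $y_j$ into $D$, so its target lies in $B$. Hence $C'$ is a final SCC of $C\setminus B$. ∎

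**Proposition 2.** Let $H$ be a fixed game of depth at least $c\ge2$. There are arbitrarily large unfoldings of $H$, of out-degree at most two, on which Algorithm 1 takes time $\Omega(n^c)$.

*Proof.* The game $\widehat K_c$ is strongly connected and has $\Theta(N)$ vertices. By Lemma 5, processing $\widehat K_i$ leads to processing $\widehat{K_i^j}$ for all $j\le N$. For $i>2$, each of these processes $\widehat K_{i-1}$ again. So $\widehat K_2$ is processed at least $N^{c-2}$ times. Each time, the components $\widehat{K_2^1},\dots,\widehat{K_2^N}$ cost $\Omega(N^2)$ in total. ∎

Propositions 1 and 2 answer the first question of the introduction.

**Theorem 2.** Algorithm 1 runs in polynomial time on a closed class if and only if the class has finite contest depth.

For a closed class of depth $c\ge2$ with bounded out-degree and boundedly many priorities, the worst-case time lies between $\Omega(n^c)$ and $O(n^{c+2})$.

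## 6 Solving Games of Depth One in Almost Linear Time

We rely on the following results on dynamic graphs.

**Fact** ([5, Theorem 1.8 and Corollary 1.9], [9, Theorem 1.8]). There are deterministic algorithms with total running time $m^{1+o(1)}$ that explicitly maintain:

1. the SCCs of a digraph with $m$ edges, under edge deletions;
2. the set of vertices reachable from a fixed vertex of such a digraph, under edge deletions;
3. the SCCs of a digraph under at most $m$ edge insertions.

A vertex lies on a cycle exactly when it has a self-loop or its SCC is not a singleton. So (1) tells us when a vertex ceases to lie on a cycle, and (3) tells us when it starts to. By reversing the edges, (2) tells us when a vertex ceases to reach a fixed sink.

### 6.1 Calm Games

Call a game *calm* if all its contested sets have an even top. We solve calm games first, and then reduce all other games to them.

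Let $G$ be calm. A *zone* is an inclusion-maximal strong set with an odd top. By (S2), the zones are disjoint. A zone with top $q$ is an SCC of the graph on the vertices of priority at most $q$. We can therefore find all zones in time $O(dm)$, using one SCC decomposition for each odd $q$, in decreasing order.

No zone is contested. A zone is a *$\Diamond$-zone* if $\square$ does not branch in it. Otherwise it is a *$\square$-zone*, and then $\Diamond$ does not branch in it. In either kind of zone, both players may have edges that leave the zone.

The algorithm grows a set $W$ of vertices won by $\square$. Two notions depend on the current $W$.

For a $\Diamond$-zone $Z$, a vertex $v\in Z\setminus W$ is a *haven* if at least one of the following holds:

- $v\in V_\Diamond$, and $v$ has a successor outside $Z\cup W$;
- $\mathcal P(v)$ is even, and $v$ lies on a cycle in $Z\setminus W$ with no priority above $\mathcal P(v)$.

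For a $\square$-zone $Z$, a vertex $v\in Z$ is *locked* if $v\in V_\square$ or all successors of $v$ lie in $Z\cup W$. Vertices of $W$ may be locked too.

As $W$ grows, the set of havens can only shrink, and the set of locked vertices can only grow.

> **Algorithm 2:** Calm$(G)$
>
> Start with $W=\emptyset$. While one of the following rules applies to some $v\notin W$, add $v$ to $W$.
>
> - **(R1)** Either $v\in V_\square$ has a successor in $W$, or $v\in V_\Diamond$ has all its successors in $W$.
> - **(R2)** The vertex $v$ lies in a $\Diamond$-zone $Z$ and cannot reach a haven within $Z\setminus W$.
> - **(R3)** The vertex $v$ lies in a $\square$-zone $Z$ and has odd priority, and it lies on a cycle of locked vertices of $Z$ with no priority above $\mathcal P(v)$.
>
> Return $W$ as the winning region of $\square$.

**Lemma 6.** Every vertex added to $W$ is won by $\square$.

*Proof.* Assume that $\square$ wins the current $W$. The claim is clear for (R1).

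For (R2), let $X$ be the set of vertices reachable from $v$ within $Z\setminus W$. It contains no haven. Let $\square$ always move to his unique successor in $Z$. Then every move from $X$ leads to $X\cup W$. If the play reaches $W$, he switches to a winning strategy. Otherwise the vertices visited infinitely often form a strong subset of $X$. Its top is odd, since a top vertex would otherwise be a haven.

For (R3), let $\square$ follow the cycle. A $\Diamond$-vertex on the cycle has just one successor in $Z$, and its other successors lie in $W$. So the play either stays on this odd cycle or enters $W$. ∎

**Lemma 7.** When Algorithm 2 stops, $\Diamond$ wins every vertex outside $W$.

*Proof.* As (R1) does not apply, $\square$ cannot enter $W$ from outside, and $\Diamond$ can always avoid doing so. We give $\Diamond$ a strategy that stays outside $W$.

Whenever the play starts in or enters a $\Diamond$-zone $Z$, she chooses a path in $Z\setminus W$ to a haven. Such a path exists because (R2) does not apply. She plans to follow it and then, according to the kind of haven, either to move outside $Z\cup W$ or to repeat the even cycle forever. Since $\square$ does not branch in $Z$, he can deviate from this plan only by leaving $Z$.

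In a $\square$-zone $Z$, she moves outside $Z\cup W$ whenever she can. In all other cases she takes any successor outside $W$.

Suppose that $\square$ wins a play against this strategy. By (S1), the set $S$ of vertices visited infinitely often lies in a zone $Z$.

If $Z$ is a $\Diamond$-zone, the play follows the plan made at its last entry into $Z$. It then leaves $Z$ or ends in an even cycle, and either is a contradiction.

If $Z$ is a $\square$-zone, then every vertex of $S$ is locked, since otherwise the play would leave $Z$ infinitely often. Rule (R3) then applies to a top vertex of $S$, which is again a contradiction. ∎

**Proposition 3.** Calm games can be solved deterministically in time $d\cdot m^{1+o(1)}$.

*Proof.* It remains to implement Algorithm 2. For every vertex we count its successors outside $W$. For a vertex of a zone $Z$ we also count its successors outside $Z\cup W$. These counters cost $O(m)$ in total. They detect applications of (R1), newly locked vertices, and the loss of the first haven condition.

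We also maintain the following graphs. In each of them we keep only those edges of $G$ whose ends lie in the same zone.

1. For each even priority $q$, we keep the graph on the vertices of $\Diamond$-zones that lie outside $W$ and have priority at most $q$. It only loses edges. Its SCCs tell us when a vertex of priority $q$ loses the second haven condition.
2. We keep the graph on all vertices of $\Diamond$-zones outside $W$, with a new sink and an edge from every haven to the sink. It only loses edges. Rule (R2) applies exactly to its vertices that cannot reach the sink.
3. For each odd priority $q$, we keep the graph on the locked vertices of priority at most $q$. It only gains edges, because vertices that enter $W$ are not removed from it. Rule (R3) applies exactly to its vertices of priority $q$ that lie on a cycle and outside $W$.

Vertices to which a rule applies are put in a queue. A rule that applies to a vertex continues to apply until that vertex is added. We move the vertices from the queue to $W$ one at a time, updating all counters and graphs after each move. When the queue is empty, no rule applies.

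There are at most $d+1$ graphs, each with $O(m)$ edges over the whole run. The Fact gives the time bound. ∎

### 6.2 Games of Arbitrary Depth

The next lemma shows that, outside a family of uncontested sets, $c$ priorities suffice for a game of depth $c$.

**Lemma 8.** Let $C$ be a strong set of depth $c$. In time $O((c+1)dm)$ one can find disjoint uncontested strong subsets of $C$, called *cells*, and a function $Q:C\to\mathbb N$, such that:

1. the values of $Q$ lie among $\max(c,1)$ consecutive numbers, and $Q$ is constant on each cell;
2. for every strong $S\subseteq C$ not contained in a cell, the top of $S$ has the same parity as $\max Q(S)$.

*Proof.* If $C$ is not contested, make it the only cell and put $Q=0$.

Otherwise build a tree with root $C$ at level $0$. The children of a contested node are its maximal strong subsets of the opposite parity. They are disjoint and can be computed in the same way as zones. Uncontested nodes have no children, and they are the cells. Contested nodes lie at levels $0,\dots,c-1$, and each level costs $O(dm)$.

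Choose $M\ge c$ with the parity of the top of $C$. Put $Q(v)=M-\ell$, where $\ell$ is the level of the deepest contested node containing $v$. This gives (1).

For (2), let $D$ be the deepest node containing $S$, and let $\ell$ be its level. Then $D$ is contested. The set $S$ has the parity of $D$, since otherwise it would lie in a child of $D$.

Let $v$ be a top vertex of $S$. If $v$ lay in a child $D'$ of $D$, then $D'\cup S$ would be a strong set with the same top as $D'$. Maximality would give $S\subseteq D'$, contradicting the choice of $D$. Hence $\max Q(S)=Q(v)=M-\ell$, which has the parity of the top of $D$. ∎

We now track $Q$ with bounded counters, as in [16, 2]. The counters are frozen while the play moves inside a cell, and the cells are left to Algorithm 2.

**Theorem 3.** Every parity game can be solved deterministically in time
$$d\cdot\big(m(n+1)^{\lfloor c/2\rfloor}\big)^{1+o(1)},$$
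where $c$ is its contest depth. The algorithm does not need to be given $c$.

*Proof.* Compute the SCCs once and treat them bottom-up, removing the attractors of the winning regions found. This takes linear time in total. It remains to solve, for each SCC $C$, the subgame $G'$ that is left of $C$ when its turn comes. If $G'$ is not empty, then $C$ is strong, and we apply Lemma 8 to $C$.

We may assume that $Q$ takes $h\le\lfloor c/2\rfloor$ odd values. If it does not, we exchange the players and add one to both $\mathcal P$ and $Q$.

Call an edge *internal* if its ends lie in the same cell, and *external* otherwise. The *value* of an external edge $v\to w$ is $Q(w)$. Consider a play with infinitely many external edges, and let $S$ be the set of vertices it visits infinitely often. Then $S$ is not contained in a cell. Since $Q$ is constant on cells, the values that occur infinitely often are exactly those in $Q(S)$. Lemma 8 therefore gives:

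> $(*)$ A play with infinitely many external edges is won by $\Diamond$ if and only if the highest value occurring infinitely often is even.

We define a game $G^*$. It has vertices $(v,\kappa)$, where $v$ is a vertex of $G'$ and $\kappa$ assigns a counter in $\{0,\dots,n\}$ to each odd value of $Q$. Such a vertex has the owner and priority of $v$. The moves are as follows.

- An internal edge $v\to w$ gives an edge $(v,\kappa)\to(w,\kappa)$.
- An external edge $v\to w$ of value $k$ resets the counters below $k$ and, if $k$ is odd, increments counter $k$. If that counter exceeds $n$, the move leads to a sink with a self-loop and priority 1. Otherwise it leads to $w$, with the updated counters, through a fresh vertex.

All fresh vertices have the same even priority, which is higher than every other priority.

*The game $G^*$ is calm.* A strong set with an odd top contains no fresh vertex. Unless it is the sink, it lies in $Z\times\{\kappa\}$ for a single cell $Z$ and a single $\kappa$. It is then uncontested, because $Z$ is.

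*If $\Diamond$ wins $(v,0)$ in $G^*$, she wins $v$ in $G'$.* She plays her strategy from $G^*$, keeping the counters in memory. No counter ever overflows. If the play has infinitely many external edges, the highest value occurring infinitely often is therefore even, and $(*)$ applies. Otherwise the plays in $G'$ and $G^*$ eventually have the same priorities.

*If $\Diamond$ wins $v$ in $G'$, she wins $(v,0)$ in $G^*$.* She plays a positional winning strategy $\sigma$ of $G'$. Suppose that counter $k$ overflows. Then some stretch of the play has $n+1$ external edges of value $k$ and none of higher value. Two of these edges end in the same vertex of $G'$. Repeating the part between these two visits forever gives a play from $v$ that is consistent with $\sigma$. By $(*)$ it is won by $\square$, which is impossible.

So no counter overflows. The play in $G^*$ then either visits fresh vertices infinitely often, or eventually has the same priorities as its projection to $G'$. In both cases $\Diamond$ wins.

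The game $G^*$ has at most $d+2$ priorities and $O(m'(n+1)^h)$ edges, where $m'$ is the number of edges of $G'$. Apply Proposition 3 and sum over the SCCs. The cost of Lemma 8 is within the stated bound, as $c\le n$. ∎

### 6.3 The Dichotomy

A *Büchi game* is a parity game with priorities 1 and 2. Theorems 1 and 3 answer the second question of the introduction, relative to the complexity of these games.

**Theorem 4.** Let $\mathcal C$ be a closed class.

1. If $\mathcal C$ has depth at most one, its games can be solved deterministically in time $d\cdot m^{1+o(1)}$.
2. Otherwise, solving Büchi games reduces in linear time to solving games in $\mathcal C$ with a bounded number of priorities.

Consequently, unless Büchi games can be solved in time $m^{1+o(1)}$, the games of depth at most one form the largest closed class solvable in time $d\cdot m^{1+o(1)}$.

We end with an application to model checking. Consider the formulas
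$$\varphi::=a\mid\neg a\mid X\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid \mathsf E\psi\mid \mathsf A\psi\mid\mu X.\varphi\mid\nu X.\varphi,$$
where $\psi$ is an LTL formula whose atoms are formulas $\varphi$ and occur only positively. A formula is *alternation-free* if no variable bound by a least fixpoint occurs free in a greatest fixpoint subformula, and vice versa. Variables may occur inside path formulas.

This logic contains both CTL$^*$ and the alternation-free $\mu$-calculus. It also expresses almost-sure reachability of a target $t$ in a Markov decision process whose random states are labelled $r$:
$$\nu Y.\,\mathsf E\big((\neg r\vee \mathsf{AX}\,Y)\ \mathsf U\ t\big).$$
This is one of the problems solved in near-linear expected time in [7].

**Corollary 1.** Every fixed alternation-free formula of this logic without free variables can be evaluated on total Kripke structures with $m$ transitions in time $m^{1+o(1)}$.

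*Proof.* We use the standard evaluation game, which has size $O(m)$ for a fixed formula.

For $\mathsf E\psi$, take a nondeterministic Büchi automaton for $\psi$. Since the atoms occur positively, each transition need only require that some atoms are true. Player $\Diamond$ chooses a transition and a next state of the structure. Player $\square$ then either continues or challenges one of the required atoms. The formula $\mathsf A\psi$ is treated dually, and terminal positions receive self-loops.

These positions need only the priorities 0, 1 and 2. By alternation-freeness, all variables that occur in one SCC of the game are of the same kind. We may thus give priority 3 to the variables of least fixpoints, priority 4 to those of greatest fixpoints, and priority 0 to all remaining positions.

A strong set without a variable position is either a terminal position or lies among the positions of one path quantifier. In the latter case, the challenging player does not branch in it. Every contested set therefore contains a variable position, and all contested sets in one SCC have the same top. The game has depth at most one, and Theorem 3 applies. ∎

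## 7 Conclusions

The tractability of dull games and of nested solitaire games has a common cause: in each SCC, the contested sets agree in parity. Among the classes closed under unfolding, this condition suffices for a running time of $d\cdot m^{1+o(1)}$. It is also necessary, unless Büchi games can be solved in almost linear time.

The same invariant gives an unconditional answer, for closed classes, to the question of Gazda and Willemse about the optimised algorithm. That algorithm is polynomial exactly when the contest depth is bounded, however many priorities the games have.

Three questions remain. First, Theorem 3 does not improve on the dedicated solvers for dull or nested solitaire games, and we do not know whether its factor $d$ can be replaced by $\log d$. Second, its bound rests on dynamic graph algorithms that are far from practical, so a simpler implementation of Algorithm 2 would be welcome. Third, for classes with bounded out-degree and boundedly many priorities, our bounds fix the degree of the optimised algorithm only to within two. The exact degree would require a finer invariant.
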